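# The Sharp Price of Accuracy Parity with Multiple Sensitive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Huang and Chang (2025) describe Bayes-optimal classifiers under approximate accuracy parity for multiple sensitive features. We determine how accurate such classifiers can be guaranteed to be. Suppose that every protected group has Bayes error at most $\varepsilon$. With one feature, parity is attainable at risk $\varepsilon$. With many features, we show that this fails under every mean-ratio tolerance $\delta>0$, even when the features are statistically independent. As $\varepsilon\to0$, the worst-case optimal risk is $(C(\delta)+o(1))\varepsilon$ for an explicit function $C$, with $C(4/5)\approx1.45$ and $C(1)=2$. The upper bound is uniform over the number of features, their ranges and the group sizes. For $\delta<1$, it needs only $d$-wise independence with $d\gg\log(1/\varepsilon)$. If $d\ll\log(1/\varepsilon)$, the sharp constant becomes $1/(1-\delta)$, which is already attained by adding noise indiscriminately. We also find the sharp constant for mean difference, and the number of features at which the extra cost appears.

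## 1 Introduction

Classifiers used in lending, medicine and criminal justice are often required to perform similarly across demographic groups. *Accuracy parity* (AP) expresses this by comparing each group's error rate with the overall error rate. The comparison is usually approximate, through a *mean difference* (MD) or a *mean ratio* (MR).

For disjoint groups that the classifier can observe, the cost of AP is well understood. One minimizes the largest group error, call it $\varepsilon$, and then adds errors to the other groups until they reach $\varepsilon$ (Martinez et al., 2020; Diana et al., 2021). The worst-off group loses nothing.

With several sensitive features, each individual belongs to several groups, and an error added to one group is also added to others. Yang et al. (2020) describe optimal classifiers for overlapping groups. Yang et al. (2025) treat AP under both MD and MR, including the case where each feature has its own constraint. These results give the form of an optimal classifier, but they do not bound its risk.

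We determine the worst-case value of this risk as $\varepsilon\to0$. Table 1 summarizes the results, and Appendix A discusses earlier work. Throughout, $L=\log(1/\varepsilon)$.

| Setting | Worst-case risk divided by $\varepsilon$ | Reference |
|---|---|---|
| One feature | $1$ | Martinez et al. (2020) |
| $K\ll L$ independent features | $1$ | Theorem 4 |
| $K\gg L$ independent features | $C(\delta)$ | Theorem 4 |
| $d$-wise independent features, $d\gg L$ | $C(\delta)$ | Theorem 2 |
| $d$-wise independent features, $d\ll L$ | $1/(1-\delta)$ | Theorem 2 |
| One feature, attribute-blind | $1/(1-\delta)$ | Appendix B |

*Table 1: Limits as $\varepsilon\to0$ under $\mathrm{MR}\ge\delta$, for fixed $\delta\in(0,1)$.*

This paper makes three contributions.

- We construct distributions with independent features on which every approximately fair classifier has risk above $\varepsilon$ by an explicit factor. At $\delta=4/5$, every group must end up worse off than the worst group was before.
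- We prove matching upper bounds for MD, MR and perfect parity, for arbitrary finite-valued features.
- We show that $\log(1/\varepsilon)$ is the critical scale both for the number of features and for their order of independence.

## 2 Background and Notation

### 2.1 Binary Classification

Let $(X,A,Y)$ have distribution $P$, with $Y\in\{0,1\}$ and sensitive features $A=(A_1,\dots,A_K)$. Each $A_k$ takes finitely many values, all with positive probability. A randomized classifier $f$ predicts $\hat Y_f=1$ with probability $f(X,A)$. Its risk and group errors are
$$R(f)=P(\hat Y_f\ne Y),\qquad R_{k,v}(f)=P(\hat Y_f\ne Y\mid A_k=v).$$
Thus $R$ is twice the cost-sensitive risk of Yang et al. (2025) at cost $c=1/2$.

The unconstrained Bayes classifier $f^*$ minimizes all group errors at once. Hence $\max_{k,v}R_{k,v}(f^*)$ is the *minimax error*.

### 2.2 Accuracy Parity with Multiple Sensitive Features

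We constrain each feature separately, as in Appendix B.2 of Yang et al. (2025). They call this *independent group fairness*. Here the word "independent" always has its probabilistic meaning.

**Definition 1 (MD and MR for AP).** Let $\mathrm{MD}(f)=\max_{k,v}|R_{k,v}(f)-R(f)|$. We write $\mathrm{MR}(f)\ge\delta$ if, for all $k,v$,
$$R_{k,v}(f)\ge\delta R(f)\quad\text{and}\quad 1-R_{k,v}(f)\ge\delta(1-R(f)).$$

The features are *$d$-wise independent* if any $d$ or fewer of them are mutually independent. The case $d=1$ is no restriction, and $d=\infty$ is full independence.

**Definition 2 (Worst-Case Optimal Risk).** Let $\mathcal P_d(\varepsilon)$ consist of all distributions with minimax error at most $\varepsilon$ and any number of $d$-wise independent features. Define
$$W_d^{\rm MD}(\varepsilon,\theta)=\sup_{P\in\mathcal P_d(\varepsilon)}\min\{R(f):\mathrm{MD}(f)\le\theta\varepsilon\},$$
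$$W_d^{\rm MR}(\varepsilon,\delta)=\sup_{P\in\mathcal P_d(\varepsilon)}\min\{R(f):\mathrm{MR}(f)\ge\delta\}.$$

The MD tolerance is measured in units of $\varepsilon$ because $f^*$ is already feasible when $\theta\ge1$. Both $d$ and $K$ may depend on $\varepsilon$, and the condition $d/L\to\infty$ includes $d=\infty$.

## 3 Error Profiles and the Sharp Constants

The *error profile* of $f$ is $e_f(a)=P(\hat Y_f\ne Y\mid A=a)$. Write $e^*=e_{f^*}\le1/2$. The risk and both fairness measures depend on $f$ only through its profile. Proofs are collected in Appendix C.

**Lemma 1.** *The attainable profiles are exactly the functions $e$ with $e^*\le e\le1-e^*$.*

The simplest fair classifier ignores the sensitive features when it adds errors.

**Lemma 2.** *Let $\varepsilon\in(0,1/2)$ and $\delta\in(0,1]$. If the minimax error is at most $\varepsilon$, then replacing $f^*$ by a fair coin with a suitable constant probability gives $\mathrm{MR}(f)\ge\delta$ and*
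$$R(f)\le\frac{\varepsilon}{1-\delta+2\delta\varepsilon}.$$

To describe the possible improvement, let
$$\varphi(x)=x\log x-x+1,\qquad \varphi(0)=1.$$
For $q\in[0,1]$, let $\rho(q)\in[1,\mathrm e]$ be the unique solution of $\varphi(\rho)=\varphi(q)$.

**Definition 3 (Sharp Constants).** For $\theta\in[0,1)$ and $\delta\in(0,1]$, let
$$D(\theta)=\sup_{0\le q<1}\frac{\rho(q)-q-\theta}{\rho(q)-1},\qquad C(\delta)=\sup_{0\le q<1}\frac{\rho(q)-q}{\rho(q)-\delta}.$$

**Lemma 3.** *The following hold.*

1. *$\rho(q)\ge2-q$, and $(\rho(q)-1)/(1-q)\to1$ as $q\uparrow1$.*
2. *$q\rho(q)$ is nondecreasing, and hence at most $1$.*
3. *$\varphi(1/x)\le\varphi(x)$ for $x\ge1$.*
4. *$C$ and $D$ take values in $(1,2]$ and are continuous on $(0,1)$. Moreover, $C(1)=D(0)=2$.*

## 4 Risk of Bayes-Optimal Fair Classifiers

### 4.1 Mean Difference

**Theorem 1 (Sharp Risk for MD).** *Fix $\theta\in(0,1)$. As $\varepsilon\to0$,*
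$$\frac{W_d^{\rm MD}(\varepsilon,\theta)}{\varepsilon}\longrightarrow\begin{cases}D(\theta)&\text{if }d/L\to\infty,\\ \infty&\text{if }d/L\to0.\end{cases}$$

The lower bound uses binary features, each indicating membership in a small minority. An individual's number of memberships is then roughly Poisson, with some mean $\mu$. All label noise is placed on individuals with at most $q\mu$ memberships. They form a fraction of about $\exp(-\mu\varphi(q))$ of the population, which we make close to $\varepsilon$.

Parity requires more errors in every minority. It is cheapest to add them to individuals with many memberships, but too few have substantially more than $\rho(q)\mu$. The upper bound shows that no other arrangement of groups or noise is asymptotically worse.

### 4.2 Mean Ratio

**Theorem 2 (Sharp Risk for MR).** *Fix $\delta\in(0,1)$. As $\varepsilon\to0$,*
$$\frac{W_d^{\rm MR}(\varepsilon,\delta)}{\varepsilon}\longrightarrow\begin{cases}C(\delta)&\text{if }d/L\to\infty,\\ 1/(1-\delta)&\text{if }d/L\to0.\end{cases}$$

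In the second regime, no in-processing or post-processing method improves the leading constant in Lemma 2. This regime includes every fixed order of independence.

### 4.3 Perfect Parity and the Number of Features

If the features are independent fair bits, the profile $\max\{e^*(a),e^*(\mathbf 1-a)\}$ gives perfect parity at risk at most $2\varepsilon$. General features have no such reflection, but the constant persists.

**Theorem 3 (Perfect Parity).** *$W_\infty^{\rm MR}(\varepsilon,1)/\varepsilon\to2$ as $\varepsilon\to0$.*

Let $V_K(\varepsilon,\delta)$ be defined like $W_\infty^{\rm MR}(\varepsilon,\delta)$, but with exactly $K$ features.

**Theorem 4 (Number of Features).** *Fix $\delta\in(0,1]$ and let $\varepsilon\to0$. Then $V_K(\varepsilon,\delta)/\varepsilon\to1$ if and only if $K/L\to0$. If $K/L\to\infty$, the limit is $C(\delta)$.*

**Remark 1.** These results concern the optimum over all randomized classifiers. For AP, that optimum can require the tie-breaking parameter $\alpha$ in Corollary 1 of Yang et al. (2025) to depend on $x$. At $c=1/2$, their score is $P(Y=1\mid x,s)-1/2$ times a constant depending on the group $s$. With constant $\alpha$, a group with base rate $1/2$ therefore has error $e^*$, $1/2$ or $1-e^*$. For two such groups with Bayes errors $0.1$ and $0.2$, the optimal perfectly fair errors $(0.2,0.2)$ are not of this form.

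## 5 Numerical Illustration

Table 2 evaluates Definition 3 using the parametrization (1) in Appendix C.1.

| $\delta$ | 0.5 | 0.8 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $C(\delta)$ | 1.23 | 1.45 | 1.58 | 1.69 | 1.85 |
| $1/(1-\delta)$ | 2 | 5 | 10 | 20 | 100 |

*Table 2: The two limits in Theorem 2, rounded.*

Under MR, every group has error at least $\delta R(f)$. At $\delta=4/5$, the hard instances therefore force every group's error above $1.16\varepsilon$ for small $\varepsilon$, although $f^*$ keeps all of them at most $\varepsilon$.

## 6 Conclusion

With multiple sensitive features, minimax error understates the cost of accuracy parity. We determined the worst-case gap under both approximate fairness measures. The gap appears once there are on the order of $\log(1/\varepsilon)$ features. For independent features it is asymptotically at most a factor of two, however many there are.

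# Appendix

## A Related Work

Menon and Williamson (2018) study optimal fair classifiers and their cost for one binary feature. Yang et al. (2020, 2025) give characterizations for multiple features. Martinez et al. (2020) and Diana et al. (2021) observe that minimax error is a lower bound on the error of a classifier with perfect parity, and describe reaching parity by inflating the smaller errors. Our lower bounds quantify how this procedure fails for overlapping groups. Mittelstadt et al. (2023) examine the harms of such levelling down.

A close mathematical precursor is due to Csaba (2007). A bipartite graph with parts of size $n$ and minimum degree $\gamma n\ge n/2$ has a regular spanning subgraph of degree $\lfloor(\gamma+\sqrt{2\gamma-1})n/2\rfloor$. After taking complements, this treats perfect parity for two independent uniform features and $e^*\in\{0,1/2\}$. Up to rounding, it gives risk $\varepsilon+O(\varepsilon^2)$, consistent with Theorem 4.

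Several of our tools are classical. For independent features, Lemma 7(a) is the entropy inequality used by Impagliazzo et al. (2014). Lemma 6 follows the moment approach to limited independence of Schmidt et al. (1995). The correction in Appendix C.4 is in the spirit of Alon et al. (2003). The sharp constants come from combining the comparison in Lemma 4 with the bounded construction in Lemma 7(b).

## B Extensions

The improvement over Lemma 2 does not extend to the other two settings of Yang et al. (2025).

**Attribute-blind classifiers.** Let $A\sim\mathrm{Bern}(p)$, and let $X$ be an independent fair bit. Obtain $Y$ by flipping $X$ with probability $\varepsilon$ if $A=0$, and let $Y=X$ otherwise. Put $b=(1-p)\varepsilon$.

A blind classifier that disagrees with $X$ with probability $\tau$ has error $\tau$ on $\{A=1\}$ and risk $R=b+(1-2b)\tau$. The constraint $\tau\ge\delta R$ forces $R\ge b/(1-\delta+2\delta b)$. As $p\to0$, this matches Lemma 2. The proof of that lemma applies to any blind classifier whose group errors are at most $\varepsilon$.

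**Intersectional fairness.** Take two independent uniform features with $n$ values each. Let $Y$ be a fair coin when $A_1=A_2$, and a function of $X$ otherwise. Every single-feature group has Bayes error $1/(2n)$. Every classifier has accuracy $1/2$ on each diagonal intersection. Intersectional MR therefore forces $R(f)\ge1-1/(2\delta)$, however large $n$ is.

## C Proofs

We write $E[U;F]$ for $E[U\mathbb 1_F]$.

### C.1 Proofs of Lemmas 1–3

**Lemma 1.** Given $(X,A)$, the classifier $f^*$ minimizes the conditional error and $1-f^*$ maximizes it. Flipping the prediction of $f^*$ with probability $\pi(a)$ gives the profile $e^*+\pi(1-2e^*)$. This covers the stated range. ∎

**Lemma 2.** Let $t=\varepsilon/(1-\delta+2\delta\varepsilon)\le1/2$, and use the coin with probability $2\delta t$. All group errors, and hence the risk, lie in
$$[\delta t,\ (1-2\delta t)\varepsilon+\delta t]=[\delta t,t].$$
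This gives the first MR inequality. The second follows from $1-t\ge\delta(1-\delta t)$, which holds because $t(1+\delta)\le1$. ∎

**Lemma 3.** We have $\varphi(1)=\varphi'(1)=0$ and $\varphi''(x)=1/x$. Thus $\varphi(1+h)\le\varphi(1-h)$ for $h\in[0,1]$, and both are asymptotic to $h^2/2$ as $h\to0$. This proves part 1.

For $0<q<1$, put $u=\log(\rho(q)/q)$, which decreases in $q$. Solving $\varphi(\rho)=\varphi(q)$ gives
$$\log\rho=1-\frac{u}{\mathrm e^u-1},\qquad q=\rho\,\mathrm e^{-u}.\tag{1}$$
Hence $\log(q\rho)=2-u\coth(u/2)$, which decreases in $u$. This proves part 2.

Part 2 gives $\rho(1/x)\le x$ for $x\ge1$. Therefore $\varphi(1/x)=\varphi(\rho(1/x))\le\varphi(x)$, which is part 3.

Taking $q=0$ shows that $C,D>1$. Part 1 shows that $C,D\le2$ and $C(1)=D(0)=2$. Both are suprema of convex functions, so both are continuous on $(0,1)$. ∎

### C.2 Helper Lemmas

Call $(s,\ell)$ *admissible* if $0<s\le1$ and
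$$0\le\ell\le q+s\rho(q)\quad\text{for all }q\in[0,1].$$
Write $t=1+s$, so that $\ell\le t$. By Definition 3 and Lemma 3, the following pairs are admissible:
$$(D(\theta)-1,\ D(\theta)-\theta),\qquad (C(\delta)-1,\ \delta C(\delta)),\qquad(1,2).\tag{2}$$

The first lemma chooses how much error to add to each group of one feature. After normalization, the added error has no more relative entropy than the original error.

**Lemma 4.** *Let $(s,\ell)$ be admissible. Let $y$ be a random variable with finitely many values in $(0,1]$ and mean $m$. There is a function $z$ of $y$ such that*
$$Ez=t-m,\qquad z\ge s,\qquad |y+z-t|\le t-\ell,\qquad E\varphi\Big(\frac z{t-m}\Big)\le E\varphi\Big(\frac ym\Big).$$

*Proof.* Put $q=y/m$. We first find $z_0$ and a constant $\lambda\in(0,t-m]$ such that, pointwise,
$$\max\{s,\ell-y\}\le z_0\le t-y,\qquad \varphi(z_0/\lambda)\le\varphi(q).\tag{3}$$
By Lemma 3, the last inequality holds if $z_0/\lambda$ lies in the interval
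$$J_y=\begin{cases}[1,\rho(q)]&\text{if }y\le m,\\ [1/q,1]&\text{if }y\ge m.\end{cases}$$
The number $1+m-y$ lies in $J_y$. For $y\le m$, it is between $1$ and $2-q\le\rho(q)$. For $y\ge m$, use $y(1+m-y)-m=(y-m)(1-y)\ge0$.

*Case $m\le s$.* Take $z_0=t-y$ and $\lambda=t-m\ge1$. Then $z_0/\lambda=1+(m-y)/\lambda$ lies between $1$ and $1+m-y$, so (3) holds.

*Case $m>s$.* Take $\lambda=s/m<1$ and
$$z_0=\max\{\ell-y,\ \lambda(1+m-y)\}.$$
Since $\lambda(1+m-y)=s+\lambda(1-y)\in[s,t-y]$, the bounds on $z_0$ hold. Also $\lambda=s+\lambda(1-m)\le t-m$.

It remains to check that $(\ell-y)/\lambda$ does not exceed the right endpoint of $J_y$. For $y\le m$, admissibility and Lemma 3(2) give
$$\ell-y\le s\rho(y)=\lambda m\rho(mq)\le\lambda\rho(q).$$
For $y\ge m$, they give $\ell-y\le\ell-m\le s\rho(m)\le\lambda$. This proves (3).

Now let $z=z_0+c$, where $c=t-m-Ez_0\in[0,t-\ell]$. The first three conclusions follow. The function $\lambda'\mapsto\lambda'E\varphi(z/\lambda')$ is minimized at $\lambda'=Ez$. Together with convexity and $\varphi(1)=0$, this gives
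$$(t-m)E\varphi\Big(\frac z{t-m}\Big)\le(\lambda+c)E\varphi\Big(\frac{z_0+c}{\lambda+c}\Big)\le\lambda E\varphi\Big(\frac{z_0}\lambda\Big)\le(t-m)E\varphi(q).\qquad∎$$

**Lemma 5.** *If $U\in[1/B,B]$ has mean one and $\alpha\in\mathbb R$, then*
$$EU^\alpha\le\exp\big(|\alpha(\alpha-1)|\,B^{|\alpha-1|}\,E\varphi(U)\big).$$

*Proof.* Both $x^\alpha-1-\alpha(x-1)$ and $\varphi(x)$ vanish at $1$, together with their first derivatives. Comparing second derivatives on $[1/B,B]$ gives
$$x^\alpha-1-\alpha(x-1)\le|\alpha(\alpha-1)|B^{|\alpha-1|}\varphi(x).$$
Take expectations and use $1+x\le\mathrm e^x$. ∎

**Lemma 6.** *Let $T$ be a positive even integer. If bounded random variables $S,S'$ have the same first $T$ moments, then*
$$\big|E[\mathrm e^S;|S|\le T]-E\mathrm e^{S'}\big|+E[|S|;|S|>T]\le3\mathrm e^{-T}E\mathrm e^{8|S'|}.$$

*Proof.* Let $p(x)=\sum_{j<T}x^j/j!$. For all real $x$,
$$\big|\mathrm e^x\mathbb 1[|x|\le T]-p(x)\big|\le \mathrm e^Tx^T/T!.$$
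For $|x|\le T$ this is Taylor's theorem. For $|x|>T$ it follows from $|p(x)|\le(|x|/T)^T\mathrm e^T$. Also $|x|\mathbb 1[|x|>T]\le x^T/T!$, because $T!\le T^{T-1}$.

We have $Ep(S)=Ep(S')$ and $ES^T=E(S')^T$. Moreover,
$$\sum_{j\ge T}E|S'|^j/j!\le8^{-T}E\mathrm e^{8|S'|}.$$
The quantity in the lemma is therefore at most $(\mathrm e^T+2)8^{-T}E\mathrm e^{8|S'|}$. Since $\mathrm e^2<8$, the claim follows. ∎

The next lemma bounds the total relative entropy of the marginals of a bounded density, and gives an approximate converse.

**Lemma 7.** *Fix $B>1$ and $\eta\in(0,1/2)$, and put $\kappa=(1-\eta)^2$. Let the features be $d$-wise independent, where $\Lambda\to\infty$ and $d/\Lambda\to\infty$. The following hold for large $\Lambda$, uniformly over the number and distribution of the features.*

*(a) Suppose that $0\le g(A)\le \mathrm e^{\Lambda-1}$, $Eg=1$, and $q_k=E[g\mid A_k]\in[1/B,B]$ for all $k$. Then $\sum_kE\varphi(q_k)\le\Lambda$.*

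*(b) Suppose that each $u_k(A_k)\in[1/B,B]$ has mean one and $\sum_kE\varphi(u_k)\le\Lambda$. Then there is a function $G(A)$ with*
$$0\le G\le B\mathrm e^{(1-\eta/4)\Lambda},\qquad E[G\mid A_k]=1+\kappa(u_k-1)+o(1),$$
*uniformly over groups. For independent features, the $o(1)$ term can be omitted.*

*Proof.* Choose an even integer $T$ with $T/\Lambda\to\infty$ and $2T<d$.

Consider any $S=\sum_k\log U_k(A_k)$, where each $U_k\in[1/B,B]$ has mean one and $\sum_kE\varphi(U_k)\le2\Lambda$. Let $S'$ be the same sum for fully independent features with the same individual laws. Then $E\mathrm e^{S'}=1$. Lemma 5 with $\alpha=\pm16$ gives $E\mathrm e^{16|S'|}=\mathrm e^{O(\Lambda)}$.

Consequently, when Lemma 6 is applied to $\alpha S$ with $\alpha\in[1,2]$, at level $T$ or $2T$, its bound is $o(\mathrm e^{-\Lambda})$. Only $(d-1)$-wise independence is needed for this.

**(a)** Each term satisfies $E\varphi(q_k)=E[q_k\log q_k]\le\log B$. If the claim fails, some subset $I$ of the features therefore has $\sum_{k\in I}E\varphi(q_k)\in(\Lambda,2\Lambda]$. For $S=\sum_{k\in I}\log q_k$, this sum equals $E[gS]$. For $\Lambda\ge2$ and every real $x$,
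$$x\le\Lambda-2+\mathrm e^{x-\Lambda+1}\mathbb 1[|x|\le T]+|x|\mathbb 1[|x|>T].$$
It follows that
$$E[gS]\le\Lambda-2+E[\mathrm e^S;|S|\le T]+\mathrm e^{\Lambda}E[|S|;|S|>T]=\Lambda-1+o(1),$$
a contradiction.

**(b)** Put $H=\mathrm e^{(1-\eta/4)\Lambda}$ and $\nu=\eta/(2+2\log B)$. Then
$$(1+\nu)B^\nu(1-\eta)\le \mathrm e^{\eta/2}(1-\eta)\le1-\eta/2.$$
For $0\le\gamma\le1-\eta$, convexity gives $\varphi(1+\gamma(u_k-1))\le(1-\eta)\varphi(u_k)$. Lemma 5 now yields
$$E\big(1+\gamma(u_k-1)\big)^{1+\nu}\le\exp\big(\nu(1-\eta/2)E\varphi(u_k)\big).\tag{4}$$

*Limited independence.* Let $U_k=1+\kappa(u_k-1)$ and $G=\min\{\prod_kU_k,\,BH\}$. Fix $k$, condition on $A_k=v$, and put $S=\sum_{j\ne k}\log U_j$. The other features remain $(d-1)$-wise independent, with unchanged individual laws. Pointwise,
$$U_k\mathrm e^S\mathbb 1[|S|\le T,\ \mathrm e^S\le H]\le G\le U_k\mathrm e^S\mathbb 1[|S|\le T]+BH\,\mathbb 1[|S|>T].$$
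By Lemma 6, $E[\mathrm e^S;|S|\le T]=1+o(1)$ and $H\cdot P(|S|>T)=o(1)$. By Lemma 6 and (4),
$$E[\mathrm e^S;|S|\le T,\ \mathrm e^S>H]\le H^{-\nu}E[\mathrm e^{(1+\nu)S};|(1+\nu)S|\le2T]\le \mathrm e^{-\nu\eta\Lambda/4}+o(1).$$
Thus $E[G\mid A_k=v]=U_k(v)+o(1)$.

*Full independence.* We stop the product when it exceeds $H$ and compensate on the remaining mass. Set $G_0=1$ and
$$\pi_k=E[G_{k-1};G_{k-1}\le H],\qquad G_k=G_{k-1}\Big(1+\mathbb 1[G_{k-1}\le H]\,\frac{\kappa}{\pi_k}(u_k-1)\Big).$$
We claim inductively that $0<G_k\le BH$, $EG_k=1$, and
$$EG_k^{1+\nu}\le\exp\Big(\nu(1-\eta/2)\sum_{j\le k}E\varphi(u_j)\Big).$$
The claim for $k-1$ gives
$$1-\pi_k\le H^{-\nu}EG_{k-1}^{1+\nu}\le \mathrm e^{-\nu\eta\Lambda/4}\le\eta.$$
Hence $\kappa/\pi_k\le1-\eta$. The new factor lies in $[1/B,B]$ and has conditional mean one given $A_1,\dots,A_{k-1}$. It equals one when $G_{k-1}>H$, and it satisfies (4) conditionally. This proves the claim for $k$.

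Take $G=G_K$. The martingale property and independence give
$$E[G\mid A_k]=E[G_k\mid A_k]=1+\kappa(u_k-1).\qquad∎$$

**Lemma 8 (Upper Bound).** *Fix an admissible pair $(s,\ell)$ and $\xi>0$, and suppose that $d/L\to\infty$. For all sufficiently small $\varepsilon$, every $P\in\mathcal P_d(\varepsilon)$ admits a classifier with*
$$|R(f)-t\varepsilon|\le\xi\varepsilon,\qquad \mathrm{MD}(f)\le(t-\ell+\xi)\varepsilon.$$
*If $d=\infty$ and $(s,\ell)=(1,2)$, one can also require $\mathrm{MD}(f)=0$.*

*Proof.* Call a real function $e$ on the support of $A$ *good* if
$$|Ee-t\varepsilon|\le\xi\varepsilon\quad\text{and}\quad |E[e\mid A_k]-Ee|\le(t-\ell+\xi)\varepsilon\ \text{ for all }k.$$
For the last assertion, replace the second bound by zero. The good functions form a closed convex set.

*Step 1: for every function $b$ with $0\le b\le e^*$, there is a function $N$ with $0\le N\le1/2$ such that $b+N$ is good.*

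Fix a small $\eta>0$. Put $\beta=(1+\eta)\varepsilon$ and
$$y_k=E[b+\eta\varepsilon\mid A_k]/\beta\in[\eta/2,1].$$
These variables have a common mean $m$. The density $g=(b+\eta\varepsilon)/(m\beta)$ is at most $1/(\eta\varepsilon)$. Apply Lemma 7(a) with
$$\Lambda=L+\log(1/\eta)+1,\qquad B=\max\{2/\eta,\,4/s\}.$$
It gives $\sum_kE\varphi(y_k/m)\le\Lambda$.

Let $z_k$ be obtained from $y_k$ by Lemma 4. The variables $u_k=z_k/(t-m)\in[s/2,4/s]$ satisfy the hypotheses of Lemma 7(b). With the resulting $G$, set
$$N=\eta\varepsilon+\beta(t-m)G/\kappa.$$
Then $N\ge0$ and $N=O(\varepsilon^{\eta/4})$, so $N\le1/2$ for small $\varepsilon$. Moreover,
$$E[b+N\mid A_k]=\beta\big(y_k+z_k+(t-m)(1/\kappa-1)\big)+o(\varepsilon).$$
The variable $y_k+z_k$ has mean $t$ and differs from $t$ by at most $t-\ell$. Thus $b+N$ is good if $\eta$ is small in terms of $\xi$, and $\varepsilon$ is small enough. In the case of the last assertion, $y_k+z_k\equiv2$ and the $o(\varepsilon)$ term is absent. All estimates are uniform in $b$ and $P$.

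*Step 2: some function in the box $\mathcal B=\{e:e^*\le e\le1/2\}$ is good.*

Otherwise, strict separation gives a function $w$ such that $\min_{e\in\mathcal B}E[we]>E[we']$ for every good $e'$. Apply Step 1 to $b=e^*\mathbb 1[w>0]$. Then
$$\min_{e\in\mathcal B}E[we]=E[wb]+\tfrac12E\min\{w,0\}\le E[w(b+N)],$$
a contradiction. By Lemma 1, the good function in $\mathcal B$ is the profile of a classifier. ∎

**Lemma 9 (Lower Bound).** *Let $A_1,\dots,A_K$ be exchangeable $\mathrm{Bern}(p)$ features, with $0<p<1$, and put $Z=\sum_kA_k$. Let $0\le q<1<r$, and suppose that $P(Z\le qpK)\ge2\varepsilon$. There is a classification problem with these features and minimax error at most $\varepsilon$ such that, with $\omega=P(Z>rpK)/(p\varepsilon)$,*
$$\mathrm{MD}(f)\le\theta\varepsilon\ \Longrightarrow\ \frac{R(f)}\varepsilon\ge\frac{(1-p)(r-q)-\theta-\omega}{r-1},\tag{5}$$
$$\mathrm{MR}(f)\ge\delta\ \Longrightarrow\ \frac{R(f)}\varepsilon\ge\frac{(1-p)(r-q)-\omega}{r-\delta}.\tag{6}$$
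*This remains true after adding features that are independent of everything else.*

*Proof.* Let $X$ be a fair bit independent of $A$. Obtain $Y$ by flipping $X$ with probability
$$e^*(A)=\frac{(1-p)\varepsilon}{P(Z\le qpK)}\,\mathbb 1[Z\le qpK]\le\frac12.$$
This is the Bayes error profile, and $Ee^*=(1-p)\varepsilon$. Hence $R_{k,0}(f^*)\le\varepsilon$. By exchangeability, $R_{k,1}(f^*)=E[e^*Z]/(pK)\le q(1-p)\varepsilon$. The groups of any added feature have Bayes error $(1-p)\varepsilon$.

For any $f$, write $e_f=e^*+(e_f-e^*)$, where $0\le e_f-e^*\le1$. Then
$$\frac1K\sum_kR_{k,1}(f)=\frac{E[e_fZ]}{pK}\le q(1-p)\varepsilon+r\big(R(f)-(1-p)\varepsilon\big)+\omega\varepsilon.$$
The left side is at least $R(f)-\theta\varepsilon$ under MD, and at least $\delta R(f)$ under MR. Rearranging gives (5) and (6). ∎

### C.3 Proof of Theorems 1 and 2 for $d/L\to\infty$, and of Theorem 3

*Upper bounds.* For MD, take $\theta'\in(0,\theta)$. Apply Lemma 8 to the first pair in (2), evaluated at $\theta'$, with $\xi<\theta-\theta'$. The resulting classifier is feasible and has risk at most $(D(\theta')+\xi)\varepsilon$. Let $\xi\downarrow0$ and $\theta'\uparrow\theta$.

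For MR, take $\delta'\in(\delta,1)$ and use the second pair in (2), evaluated at $\delta'$. Here $t=C(\delta')$ and $t-\ell=(1-\delta')t$. For small $\xi$ and $\varepsilon$, Lemma 8 gives
$$\mathrm{MD}(f)\le(1-\delta)R(f)\le(1-\delta)(1-R(f)).$$
Both MR inequalities follow. Let $\xi\downarrow0$ and $\delta'\downarrow\delta$.

For Theorem 3, use the last assertion of Lemma 8.

*Lower bounds.* Take independent $\mathrm{Bern}(p)$ features. For $0\le x<1/p$, let
$$I_p(x)=xp\log x+(1-xp)\log\frac{1-xp}{1-p}.$$
For fixed $0\le q<1<r<1/p$, the standard binomial tail estimates are
$$P(Z\le qpK)=\mathrm e^{-KI_p(q)+o(K)},\qquad P(Z>rpK)\le \mathrm e^{-KI_p(r)}.$$
Suppose that
$$I_p(q)<J<I_p(r),\qquad K=\lceil L/J\rceil.\tag{7}$$
Then Lemma 9 applies for small $\varepsilon$, and $\omega\to0$.

Now fix $q\in[0,1)$ and $r>\rho(q)$, so that $\varphi(q)<\varphi(r)$. Since $I_p(x)/p\to\varphi(x)$ as $p\to0$, condition (7) can be met for every sufficiently small $p$. In (5) and (6), let $\varepsilon\to0$, then $p\to0$, and then $r\downarrow\rho(q)$. Taking the supremum over $q$ gives $D(\theta)$ and $C(\delta)$, including $C(1)=2$. ∎

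### C.4 Proof of Theorems 1 and 2 for $d/L\to0$

Lemma 2 gives the upper bound for MR. For the lower bounds, we remove the upper tail of $Z$ while preserving $d$-wise independence.

Fix $p\in(0,1/2)$ and $r\in(1,2)$, and put $K=\lfloor L\rfloor$. Let $Q$ be the law of $K$ independent $\mathrm{Bern}(p)$ features, and let $F=\{Z>rpK\}$. Then $Q(F)\le \mathrm e^{-KI_p(r)}$.

The functions
$$\chi_I=\prod_{k\in I}\frac{A_k-p}{\sqrt{p(1-p)}}$$
are orthonormal under $Q$ and satisfy $\|\chi_I\|_\infty^2\le p^{-|I|}$. Let $\Pi$ be the orthogonal projection onto the span of those with $|I|\le d$. Since $d=o(K)$,
$$\sum_{j\le d}\binom Kjp^{-j}\le\Big(\frac{\mathrm eK}{pd}\Big)^d=\mathrm e^{o(K)}.$$
For small $\varepsilon$, every function $h$ therefore satisfies
$$\|\Pi(h\mathbb 1_F)\|_\infty\le \mathrm e^{o(K)}Q(F)\|h\|_\infty\le\tfrac13\|h\|_\infty.$$

By the contraction principle, the equation $h=1+\Pi(h\mathbb 1_F)$ has a unique solution, and $\|h-1\|_\infty\le1/2$. Uniqueness makes $h$ symmetric in the features. Since $h$ lies in the range of $\Pi$,
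$$\Pi(h\mathbb 1_{F^c})=h-\Pi(h\mathbb 1_F)=1.$$
Thus $h\mathbb 1_{F^c}$ is a probability density with respect to $Q$, and its marginals on any $d$ features agree with those of $Q$.

The resulting law is exchangeable and $d$-wise independent. It gives probability zero to $F$, and $P(Z=0)\ge\frac12(1-p)^K\ge2\varepsilon$ for small $\varepsilon$. Lemma 9 applies with $q=0$ and $\omega=0$.

For MR, the bound $(1-p)r/(r-\delta)$ tends to $1/(1-\delta)$ as $p\downarrow0$ and $r\downarrow1$. For MD, choose $p<1-\theta$. The bound $((1-p)r-\theta)/(r-1)$ then tends to infinity as $r\downarrow1$. ∎

### C.5 Proof of Theorem 4

Constant label noise $e^*\equiv\varepsilon$ shows that $V_K\ge\varepsilon$.

Suppose that $K/L\to0$, and fix $\eta\in(0,1)$. For $0\le b\le e^*$, let $y_k=E[b\mid A_k]/\varepsilon\in[0,1]$, with common mean $m$. Define
$$N=\varepsilon\,\frac{\prod_k(1+\eta-y_k)}{(1+\eta-m)^{K-1}}.$$
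Independence gives $E[b+N\mid A_k]=(1+\eta)\varepsilon$ for every $k$. Also $0\le N\le2\varepsilon(2/\eta)^K\le1/2$ for small $\varepsilon$. The separation argument in Step 2 of Lemma 8 then gives perfect parity at risk $(1+\eta)\varepsilon$. Hence $V_K/\varepsilon\to1$.

Conversely, suppose that $K\ge cL$ along a sequence $\varepsilon\to0$, for some $c>0$. Take $q=0$, $r=\delta/(2p)$ and $J=2/c$. As $p\to0$, we have $I_p(0)\to0$ and $I_p(r)\to\infty$. For a small fixed $p$, the construction (7) therefore applies with $\lceil cL/2\rceil\le K$ features. After adding independent features, (6) gives, along this sequence,
$$\liminf\frac{V_K}\varepsilon\ge\frac{1-p}{1-2p}>1.$$

Finally, each lower-bound construction in Appendix C.3 uses $O(L)$ features. All of them are available when $K/L\to\infty$, and Theorems 2 and 3 supply the matching upper bound. ∎

## D Limitations and Future Directions

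The results concern population risk with equal misclassification costs, and the constants are limits as $\varepsilon\to0$. The proofs do not give useful numerical upper bounds at moderate error levels. In particular, we do not know whether $W_\infty^{\rm MR}(\varepsilon,1)\le2\varepsilon$ for every $\varepsilon$. The exact constants when $K$ or $d$ is proportional to $\log(1/\varepsilon)$ also remain open, as does the extension of Theorem 3 to limited independence.
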